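# Robust Undecidability of Survival in Bandits with Weakly Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the primitives of a discounted Bayesian bandit reveal if the optimal strategy can end on the best arm. With finitely many independent arms, finite type sets and full-support rewards, one inequality decides, except at ties, whether an arm is ever tried. We show that no such criterion exists under arbitrarily weak dependence. Fix a recursively enumerable set $H$, a bound below one on the discount factor, and a positive bound on the dependence between arms. We construct a set of finite bandits that is open in the prior, the reward probabilities and the rewards. In each member, an integer $n$ is entered by rescaling the prior weight of one type. If $n\notin H$, the arm that has the best type in its support is never tried. If $n\in H$ and the arm is of that type, it is eventually retained forever with positive probability. Hence no algorithm that is never wrong can answer on a dense set of bandits, and no formula in polynomials, exponentials and logarithms is correct almost everywhere. For independent, a priori identical arms we prove undecidability, without openness, of whether the best type can survive and of whether it is found with probability one.

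**Keywords:** Bandits, survival, incomplete learning, genericity, undecidability, counter machines.

## 1. INTRODUCTION AND SUMMARY

This paper concerns a basic question about optimal experimentation: can the decision-maker end up with the best alternative? Banks and Sundaram (1992) proved that, with independent arms, every arm chosen by an optimal strategy has some type that survives forever with positive probability. They also showed, in their Example 5.1, that this need not be the best type. Monotone likelihood ratios exclude such examples, but that condition is only sufficient. One would like a condition that is also necessary or, failing that, one that is correct for generic primitives. We show that the first goal is unattainable in their model, and that even the second is unattainable once the arms may be slightly dependent.

Section 3 gives a preliminary result. When informative outcomes are rare, optimal strategies are nearly myopic. All later constructions use arms of this kind.

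Section 4 treats the stationary bandits of Banks and Sundaram, which have infinitely many independent and a priori identical arms. Theorem 4.1 shows that, for suitable fixed reward distributions, no algorithm can tell from the prior whether the best type can survive. The same holds for whether the best type is found with probability one. The construction uses exact relations among likelihoods and distributions with different supports. It therefore invites the reply that the difficulty is confined to knife-edge cases.

Section 5 contains the main result, which answers that reply. Theorem 5.1 constructs an *open* set of finite bandits, with full-support priors and rewards and arbitrarily weak dependence between arms. Each member simulates a given computer program, whose input is the prior weight of one type. The arm that can be of the best type is tried with positive probability exactly when the program halts. This holds for every optimal strategy and every discount factor up to a prescribed bound. Corollary 5.1 deduces that there is no generic test, by algorithm or by elementary formula. By contrast, a one-line generic test exists under exact independence (Proposition 5.1).

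Openness is the hard part. Log likelihood ratios add, so they are natural counters. After a perturbation, however, an increment and a decrement no longer cancel, and the error grows without bound. We use the fact that the errors, though unknown, are constant. A number is passed around a cycle of three arms in such a way that each unknown distortion appears once in a numerator and once in a denominator.

Two qualifications should be made. The results separate zero from positive probability, as survival theorems do, and the positive probabilities may be very small. Also, the open sets are small, and their location depends on the bounds placed on patience and dependence. We do not claim that typical bandits are hard.

We close this section with the related literature. Incomplete learning is studied by Rothschild (1974), Easley and Kiefer (1988), Aghion et al. (1991), and Brezzi and Lai (2000). Banihashem et al. (2023) prove failures of myopic Bayesian learning under correlated priors. Slivkins, Xu, and Zuo (2025) characterize when a least-squares greedy rule succeeds for all initial data. Fudenberg and He (2026) prove uniformly vanishing regret, for a class of priors with densities, as patience grows. Our question concerns a given prior and a given discount factor.

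Undecidability is known for control problems whose hidden state moves (Madani, Hanks, and Condon (2003)). Here the hidden state is fixed. Hanneke and Yang (2023) show that learnability of certain infinite bandit classes is independent of the axioms of set theory. Our instances have finite descriptions.

We borrow counter machines from Minsky (1967), the encoding of control states by tokens from the theory of Petri nets, and the use of real variables as counters from hybrid automata (Henzinger et al. (1998)). Henzinger and Raskin (2000) show that undecidability for such automata survives imprecision in trajectories. Graça, Campagnolo, and Buescu (2008) obtain robust simulations by analytic maps designed to correct errors. In the other direction, Asarin and Bouajjani (2001) and Bournez, Graça, and Hainry (2013) show that robustness to fresh perturbations at every step implies decidability in several classes of systems; see also Cotler and Rezchikov (2024). Our perturbations are changes in the primitives, made once. We know of no earlier undecidability theorem for Bayesian learning that holds on open sets of primitives, and have not seen the three-arm cancellation elsewhere.

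Section 2 fixes the framework and Section 6 concludes. The longer proofs are in the Appendices.

## 2. THE FRAMEWORK

Arm $i$ has finite sets of *types* and *outcomes*. Type $k$ produces outcome $o$ with probability $f^i_k(o)$, and the outcome pays $r^i(o)$. Different outcomes of an arm pay different amounts, so seeing the reward is the same as seeing the outcome. The *mean* of a type is its expected reward.

A profile of types is drawn once from a prior $\pi$. Given the profile, all plays are independent. In each period a *principal* plays one arm, and she maximizes expected rewards discounted by $\delta\in[0,1)$. We write $m_i$ for the posterior expected reward of arm $i$. The principal *settles on* an arm if she plays it in every period from some date on.

A *stationary bandit* has countably infinitely many arms, with the same types, outcomes and rewards, and with independent, identically distributed types. It has an optimal strategy (Banks and Sundaram (1992, Corollary 4.1)).

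A *finite bandit* has finitely many arms, and all its prior probabilities and outcome probabilities are strictly positive. Its *shape* is the list of arms, types and outcomes. After the adding-up constraints are eliminated, the triples $(\pi,f,r)$ of a given shape form an open subset of a Euclidean space. Optimal strategies exist by standard dynamic programming. For $\kappa>0$, a finite bandit is *$\kappa$-independent* if $\pi$ is proportional to a product measure times a function with values in $[1,1+\kappa)$. This property is open, and it is preserved when the prior weight of one type of one arm is rescaled.

A *counter machine* has finitely many nonnegative integer counters and finitely many instructions. An instruction either halts, or adds one to a counter, or branches on a counter. A branch goes to one instruction if the counter is zero, and otherwise subtracts one and goes to another. We use the following theorem (Minsky (1967)). For every recursively enumerable set, some counter machine, started with $N$ in its first counter and zero in the others, halts exactly when $N$ belongs to the set. Some recursively enumerable sets are undecidable.

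## 3. SLOW ARMS

**LEMMA 3.1:** *Suppose all means lie in $[-B,B]$, and every arm has an outcome with probability at least $1-\eta$ under each of its types. Then, at every history of positive probability, an optimal strategy plays an arm $i$ with*
$$m_i\ \ge\ \sup_j m_j-2\eta B/(1-\delta).$$

PROOF: For a finite measure $p$ on profiles, let $V(p)$ be the supremum over strategies of the $p$-integral of expected discounted reward. Then $V$ is positively homogeneous, and it is Lipschitz in total mass distance with constant $B/(1-\delta)$.

Let $p$ be the current belief, let $i$ be the arm played, and let $p_o$ be $p$ multiplied by the likelihood of $o$. Optimality gives $V(p)=m_i+\delta\sum_oV(p_o)$. One of the $p_o$ is within $\eta$ of $p$, and the others have total mass at most $\eta$. Hence $\sum_oV(p_o)\le V(p)+2\eta B/(1-\delta)$, and so $(1-\delta)V(p)\le m_i+2\eta B/(1-\delta)$. Playing arm $j$ forever shows that $(1-\delta)V(p)\ge m_j$. *Q.E.D.*

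We specify arms by *weights*. Each *rare* outcome $o$ has probability $\eta w_k(o)$ under type $k$, and a *null* outcome takes the remaining probability.

Means are assigned separately, by *splitting*. To give the types means $R_k$, replace one rare outcome $o$ by two outcomes with weights $(w_k(o)\pm R_k/D)/2$ and rewards $\pm D/\eta$. Let all other outcomes pay zero. The null probabilities are unchanged, and as $D\to\infty$ the likelihood ratios of both halves tend to those of $o$. A final small perturbation makes the rewards distinct.

We also use the maximal inequality for nonnegative supermartingales, in the following form. If an arm of true type $k$ is played repeatedly, then with probability at least $1/2$ the posterior odds against $k$ never exceed twice their initial value. We apply this only to independent arms and to arms with two types.

## 4. SURVIVAL IN STATIONARY BANDITS

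**THEOREM 4.1:** *Let $H\subset\mathbb N$ be recursively enumerable and let $\bar\delta\in[0,1)$. There are two finite families of rational reward distributions, each with a unique best type, and for each family a computable sequence of rational priors $\pi_n$, with the following property. Take any $\delta\le\bar\delta$ and any optimal strategy in the stationary bandit with prior $\pi_n$ on each arm. Let $P_n$ be the probability of settling on an arm of the best type.*

*(i) For the first family, $P_n>0$ if and only if $n\in H$.*

*(ii) For the second family, $P_n=1$ if and only if $n\notin H$.*

The proof is in Appendix I. The outcomes of an arm are read as proposed moves of a counter machine. The posterior mean is a ratio of sums of exponentials in the outcome counts, and we arrange that it drops below the mean of a fresh arm at the first illegal move. One type can always survive. Another can survive only after the arm has displayed a complete halting computation. Exchanging the means of these two types gives the two families.

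Taking $H$ undecidable shows that no effectively checkable condition characterizes survival of the best type. Part (ii) does the same for complete learning, in the weaker of the two senses discussed by Banks and Sundaram.

## 5. SURVIVAL UNDER WEAK DEPENDENCE

We begin with an elementary benchmark. Gittins indices are measured here in reward per period.

**PROPOSITION 5.1:** *In a finite bandit with independent arms, let $\lambda$ be the initial index of arm $i$, and let $\underline R$ be the largest, over $j\ne i$, of the lowest mean of arm $j$. Every optimal strategy plays $i$ with positive probability if $\lambda>\underline R$, and none does if $\lambda<\underline R$.*

PROOF: Optimal strategies play an arm of highest index (Gittins and Jones (1974)). An index is never below the lowest mean of its arm, which gives the second claim.

Suppose $\lambda>\underline R$. The index is continuous in the belief (Banks and Sundaram (1992, Lemma 3.2)), and Bayesian updating is consistent. So each arm $j\neq i$ has a finite sequence of outcomes that takes its index below $\lambda$. With positive probability every such arm begins with its sequence. On that event $i$ is played before any of the sequences is exceeded. *Q.E.D.*

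Indices can be computed to any accuracy, and the tie $\lambda=\underline R$ is broken by adding a constant to the rewards of arm $i$. Thus, under independence, an algorithm decides whether an arm is ever tried for an open dense set of bandits. The next theorem shows that this depends on independence being exact.

**THEOREM 5.1:** *Let $H\subset\mathbb N$ be recursively enumerable, $\bar\delta\in[0,1)$ and $\kappa>0$. There are a shape, depending only on $H$, and a nonempty open set $\mathcal U$ of $\kappa$-independent finite bandits of that shape, with the following properties.*

*One arm, $\star$, has two types, and its high type has a greater mean than every other type of every arm. Another arm has a designated type $\rho$. For $b\in\mathcal U$, obtain $b_n$ by multiplying the prior probability of every profile containing $\rho$ by $2^{-5^{n+2}}$ and normalizing. Then for every $b\in\mathcal U$, every $n$, every $\delta\le\bar\delta$, and every optimal strategy in $b_n$:*

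*(i) If $n\notin H$, arm $\star$ is never played.*

*(ii) If $n\in H$, then conditional on any profile in which $\star$ has its high type, the principal settles on $\star$ with positive probability.*

The proof occupies Appendices II and III. We describe its three ideas here.

The first is cancellation. One log likelihood ratio of arm $j$ serves as a register. It moves up by $\alpha_j$ and down by $\beta_j$, where both numbers are close to one but otherwise arbitrary. A number written with up-steps and read with down-steps is therefore multiplied by $\gamma_j=\alpha_j/\beta_j$. By emptying two registers side by side, we can transfer a number with the factor $\gamma_i/\gamma_k$. Three transfers have total factor
$$\frac{\gamma_c}{\gamma_t}\cdot\frac{\gamma_s}{\gamma_c}\cdot\frac{\gamma_t}{\gamma_s}=1 .$$
The remaining error is bounded and can be removed by rounding.

The second idea is to make the register exact in spite of the arm's other likelihood ratios. Those ratios hold the control state and must stay bounded, so they need corrections, and every correction disturbs the register. We provide exactly one correcting outcome for each bounded ratio. Linear algebra then gives a quantity, close to the register, that no correction changes.

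The third idea is enforcement. Each rule of the simulation is a linear inequality in likelihoods, and a *guard* arm becomes attractive when the rule is broken. Playing a guard must rule out $\star$ permanently, although later outcomes can reverse almost any evidence. We achieve this by making the advantage of $\star$ proportional to a posterior variance. Evidence from a guard lowers that variance, and contradictory evidence cannot restore it.

Call a set *elementary* if it is defined by a first-order formula over the reals using $+$, $\times$, $<$, $\exp$ and real constants. This covers all finite systems of inequalities in means, likelihood ratios and relative entropies, with any quantifiers over real numbers.

**COROLLARY 5.1:** *Fix $\kappa>0$ and $\delta\in[0,1)$. There is a shape with a distinguished arm such that, among the $\kappa$-independent bandits of that shape, the set $S$ of those in which some optimal strategy tries the arm with positive probability has these properties.*

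*(i) No algorithm both halts on a dense set of rational bandits and decides membership in $S$ correctly whenever it halts.*

*(ii) No elementary set differs from $S$ by a null set or by a meager set.*

*The same holds with "tries the arm" replaced by "settles on the arm, given that it has its high type."*

PROOF: Apply Theorem 5.1 with $H$ undecidable. The map $b\mapsto b_n$ is a homeomorphism that preserves rationality in both directions. So $\mathcal U_n=\{b_n:b\in\mathcal U\}$ is open. It lies in $S$ if $n\in H$, and it is disjoint from $S$ otherwise.

For (i), fix a rational open box in $\mathcal U$. Given $n$, run the algorithm in parallel on $b_n$ for all rational $b$ in the box. Some run halts, and this decides whether $n\in H$, a contradiction.

For (ii), we use two facts. Every elementary subset of the line is a finite union of points and intervals (Wilkie (1996)). Consequently, an elementary set with empty interior is nowhere dense (van den Dries (1998)). Suppose an elementary set differs from $S$ by a null or meager set, and let $S'$ be the interior of its closure. Then $S'$ is elementary, contains $\mathcal U_n$ for $n\in H$, and misses $\mathcal U_n$ for $n\notin H$. Fix $b\in\mathcal U$ and rescale the weight of $\rho$ by $t\in(0,1)$. The set of $t$ for which the result lies in $S'$ is elementary. But this set and its complement alternate infinitely often, because $H$ and its complement are both infinite. *Q.E.D.*

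## 6. CONCLUSION

For independent arms, the index theorem describes the optimal strategy, yet it cannot yield an effective description of which types survive. Under arbitrarily weak dependence, even the question whether an arm is ever tried has no generic test. Sufficient conditions, such as monotone likelihood ratios, therefore cannot be completed to an effective characterization in either class.

Our construction uses many arms and types. We do not know the smallest shape for which Corollary 5.1 holds, or whether it holds with Bernoulli rewards. Nor do we know whether Theorem 5.1 has an analogue for independent arms with switching costs or with several plays per period.

## APPENDIX I

### Proof of Theorem 4.1

*Step 1: The machine.* Take a machine for $H$ with $d$ counters. Represent it by a finite directed graph without loops, each of whose arcs changes at most one counter by $\pm1$. A branch on counter $j$ has two exits. One subtracts one from the counter. The other passes through a new *test vertex* for $j$. The start vertex $q_0$ has no incoming arcs, and neither $q_0$ nor the halting vertex $q_H$ is a test vertex.

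A configuration is a vector $v=(z,c)$, where $z$ is the indicator vector of a vertex and $c$ lists the counters. It is *legal* if $c\ge0$, and $c_j=0$ when the vertex is a test vertex for $j$. Each arc $a$ adds a fixed vector $\Delta_a$. Thus $n\in H$ exactly when legal configurations lead to $q_H$ from the configuration $v_n$ with vertex $q_0$ and counters $(n,0,\dots,0)$.

Let $t_j$ be the sum of $z_q$ over the test vertices for $j$. For a large integer $\Lambda$, define on all integer vectors
$$F(v)=2+\Lambda^{2z_{q_H}-1}-1-\Lambda^{z_{q_0}-1}-\sum_{l}\Lambda^{-4v_l-1}-4\sum_{j=1}^d(1-\Lambda^{-t_j})(1-\Lambda^{-c_j}),$$
where $l$ ranges over all coordinates. Expand the products, without collecting terms, to get $F(v)=\sum_ka_k\Lambda^{E_k(v)}$ with each $E_k$ linear.

*Step 2: The arms.* There is one type for each term. The first term gives the *anchor* type and the second gives the *halting* type. Their means $R_k$ are $2$ and $3$ respectively in the first family, and $3$ and $2$ in the second. Every other type has mean $R_k=\operatorname{sign}a_k$. Let $\pi_n(k)$ be proportional to $(a_k/R_k)\Lambda^{E_k(v_n)}$.

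Each arc $a$ is a rare outcome with weight $\epsilon\Lambda^{E_k(\Delta_a)}$, where $\epsilon$ is small. The weights of each type are brought to a total of one by a further rare outcome. This outcome is $\mathsf A$ for the anchor and $\mathsf B$ for all other types. The null outcome is then uninformative. Means are produced by splitting $\mathsf A$ and $\mathsf B$, for the types that can generate them.

*Step 3: Beliefs.* Suppose an arm has shown only nulls and arcs, and let $v$ be $v_n$ plus the sum of those arcs' vectors. Its posterior mean is $F(v)/Z(v)$, where $Z(v)=\sum_k(a_k/R_k)\Lambda^{E_k(v)}\ge2/3$. Put $\bar Z=16d+5$ and $\mu=1/(2\bar Z)$. For large $\Lambda$ we have $Z\le\bar Z$ at every configuration with $c\ge 0$ and vertex other than $q_H$. The following hold as $\Lambda\to\infty$, uniformly in $n$ and in the counters.

(a) At $v_n$, $F=o(1)$. So the mean is within $\mu/10$ of zero.

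(b) At a legal configuration with vertex other than $q_0$ and $q_H$, $F=1+o(1)$. So the mean exceeds $\mu$.

(c) Suppose one arc is added to a legal configuration and the result is not a legal configuration. If some coordinate equals $-1$, then terms $-\Lambda^3$ appear, while all other terms are $O(\Lambda^2)$. Otherwise a test has failed, and $F\le-3+o(1)$. In both cases the mean is below $-\mu$.

(d) At a legal configuration with vertex $q_H$, the halting type has posterior probability above $0.99$.

(e) In case (a) or (b), outcome $\mathsf A$ reveals the anchor. Outcome $\mathsf B$ eliminates the anchor and, for small $\epsilon$, barely changes the other relative probabilities. Since $F-2\le-1+o(1)$, the mean then falls below $-\mu$.

These inequalities have uniform slack. They therefore survive splitting and the perturbation of rewards, which can be done with rational numbers independent of $n$. Choose $\eta$ so that the error in Lemma 3.1 is below $\mu/2$ for $\delta\le\bar\delta$.

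*Step 4: Play.* Call an arm *fresh* if it has shown only nulls. A fresh arm is always available. Hence an arm with mean below $-\mu$ is never played again, and an arm with mean above $\mu$ is kept when all other arms are fresh or discarded.

If $n\notin H$, case (d) never occurs. Each play in case (a) or (b) yields $\mathsf A$ with probability bounded away from zero. So the principal almost surely settles on an anchor.

If $n\in H$, then with positive probability the first arm has the halting type and displays the halting computation. By (d) and the maximal inequality, its mean then stays above $\mu$ forever with probability at least $1/2$. Both parts of the theorem follow. *Q.E.D.*

## APPENDIX II

### Computing with Unknown Gains

A *program* is a finite directed graph with a start vertex and a halt vertex. Each edge is blank or is labelled $\mathrm{up}_j$, $\mathrm{down}_j$ or $\mathrm{test}_j$, for some $j\in\{1,\dots,J\}$. There are real registers $X_1,\dots,X_J$ and *gains* $\alpha_j,\beta_j\in[0.99,1.01]$. On input $n$, register $J$ starts at $x_n=5^{n+2}$ and the others start at zero. An edge $\mathrm{up}_j$ adds $\alpha_j$ to $X_j$, and an edge $\mathrm{down}_j$ subtracts $\beta_j$.

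A path from start to halt is a *loose run* if $|X_j|\le7$ at every $\mathrm{test}_j$. It is a *tight run* if $|X_j|\le3$ at every $\mathrm{test}_j$ and no register ever falls below $-3$.

**LEMMA A.1:** *For each recursively enumerable $H$ there is a program such that, for all gains and all $n$, a tight run exists if $n\in H$, and no loose run exists if $n\notin H$.*

PROOF: The intervals $[x_n/2,2x_n]$ are disjoint. Take a counter machine that halts exactly on the integers in the union of these intervals over $n\in H$. Use one register for each counter, and two further registers $s=J-1$ and $t=J$. Put $L=100$ and $\gamma_j=\alpha_j/\beta_j$. Every ratio $\gamma_i/\gamma_k$ is below $1.05$.

We describe pieces of the graph by regular expressions. A star means any number of repetitions, and a superscript $L$ means exactly $L$. Let
$$Z_j=\mathrm{test}_j\,(\mathrm{up}_j\text{ or }\mathrm{down}_j)^*\,\mathrm{test}_j,\qquad V_{ik}=(\mathrm{down}_i\,\mathrm{down}_k)^*\,Z_i\,Z_k .$$
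The program begins with $(\mathrm{down}_t\,\mathrm{up}_1^L)^*Z_t$, and then follows the machine. Addition to counter $c$ is $\mathrm{up}_c^L$. The zero exit of a branch on $c$ is $Z_c$. The other exit is
$$(\mathrm{up}_s\,\mathrm{up}_t)^*\,V_{ct}\ \ (\mathrm{up}_t\,\mathrm{up}_c)^*\,V_{sc}\ \ \mathrm{up}_s^L(\mathrm{up}_c^L\,\mathrm{up}_s^L)^*\,V_{ts}.\tag{II.1}$$

*Loose runs.* Say that register $j$ *holds* $a$ if $|X_j-\alpha_ja|\le7$. After the opening piece, register 1 holds $LN$ for an integer $N$ with $|x_n-\beta_tN|\le7$. Thus $N\in[x_n/2,2x_n]$, and the other registers hold zero.

We show that, between instructions, each counter register holds $L$ times the value of its counter, while $s$ and $t$ hold zero. Addition preserves this. The piece $Z_c$ can be passed only when the counter is zero, and it leaves $c$ holding zero.

Suppose $i$ holds $a$ and $k$ holds $a'$ on entering $V_{ik}$, and the first loop is repeated $p$ times. The tests give $|\gamma_ia-p|\le14/0.99$ and $|\gamma_ka'-p|\le14/0.99$. Hence
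$$|a'-(\gamma_i/\gamma_k)a|<29,\tag{II.2}$$
and both registers hold zero on exit.

Let $c$ hold $a_0=LN_c$ on entering (II.1). The first phase leaves $s$ holding some $a_1$, and the second leaves $t$ holding some $a_2$. The third leaves $c$ holding $LN'$, for an integer $N'\ge0$, after putting $a_3=L(N'+1)$ into $s$. By (II.2), the numbers $a_1,a_2,a_3$ are within $29$ of
$$(\gamma_c/\gamma_t)a_0,\qquad(\gamma_s/\gamma_c)a_1,\qquad(\gamma_t/\gamma_s)a_2,$$
respectively. The three factors multiply to one. So $|a_3-a_0|<29(1+1.05+1.05^2)<L$, which forces $N'=N_c-1$. In particular, (II.1) cannot be passed when $N_c=0$.

A loose run thus follows the machine on input $N$ until it halts. Therefore $n\in H$.

*Tight runs.* Let $n\in H$. In the opening piece take $N$ nearest to $x_n/\beta_t$. Use the loop in each $Z_j$ to bring $X_j$ into $[-1,1]$. Then all holding errors are at most one.

In (II.1), take $a_1$ and $a_2$ to be the integers nearest to the values displayed above, and take $a_3=a_0$. In each phase the left side of (II.2) is then below $1.1$. In $V_{ik}$ take $p$ nearest to $\gamma_ia$. At the first tests, $|X_i|\le1.51$ and $|X_k|\le1+1.01(1.1)+0.51<3$. The registers descend monotonically to these values, so none falls below $-3$. *Q.E.D.*

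## APPENDIX III

### Proof of Theorem 5.1

Fix the program of Lemma A.1. We construct a *central* bandit and take $\mathcal U$ from a neighborhood of it. Logarithms are to base two. No constant depends on $n$.

*Step 1: Positions.* There are *working arms* $0,1,\dots,J$, each with a directed graph. Arm $0$ is the *controller*. Its graph is the program with every edge $e$ subdivided by a new vertex, also called $e$. Its initial vertex is the start vertex. Each *register arm* $j\ge1$ has vertices hub, up and down, with arcs in both directions between hub and each of the other two. Its initial vertex is hub.

A controller vertex *demands* up of arm $j$ if it is an edge labelled $\mathrm{up}_j$. It demands down if it is an edge labelled $\mathrm{down}_j$, and otherwise it demands hub. A *position* specifies one vertex for each working arm. It is *faulty* if some register arm is at up when down is demanded, or the reverse. Its *mover* is the least $j\ge1$ whose vertex is not the one demanded, or $0$ if there is none.

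Suppose the mover repeatedly follows an arc and no faulty position occurs. Then the controller traces a path in the program. For each $\mathrm{up}_j$ or $\mathrm{down}_j$ on the path, arm $j$ makes the corresponding excursion from hub and returns before the next edge is entered. Conversely, every path of the program can be traced in this way.

*Step 2: Working types.* A working arm has a *base* type $\circ$, and two *token* types $(q,1)$ and $(q,-1)$ for each vertex $q$. A register arm has one more type, $\rho$. The designated type of the theorem is the type $\rho$ of arm $J$.

Let $\tau$ and $\Lambda$ be constants, fixed below. The *odds* $u^i(k)$ start at $\Lambda$ for the two token types of the initial vertex, and at $1$ for the other types, except that $u^J(\rho)$ starts at $2^{-x_n}$. An outcome $o$ of arm $i$ multiplies $u^i(k)$ by $f^i_k(o)/f^i_\circ(o)$. Consider the following conditions.

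- (C1) $1-\tau<u^i(q,h)$, for all $i,q,h$.
- (C2) $(1-\tau)\Lambda<\sum_qu^i(q,h)<(1+\tau)\Lambda$, for all $i,h$.
- (C3) $u^j(\rho)<32$, for all $j\ge1$.
- (C4) $u^0(e,1)+u^j(q,1)<3\Lambda/2$, whenever $e$ demands up of $j$ and $q$ is down, or the reverse.
- (C5) $u^0(e,1)/\Lambda-1/2<16\,u^j(\rho)$, whenever $e$ is labelled $\mathrm{test}_j$.

Write the individual inequalities as $\ell_g(u)<0$ for $g=1,\dots,G$, where $\ell_g$ is the left side minus the right side. The number $G$ depends only on the program. For a profile $\theta$ of working types, put $u(\theta)=\prod_iu^i(\theta_i)$. Each $\ell_g$ is affine and $u^i(\circ)=1$, so there are constants $\ell_g(\theta)$ with $\ell_g(u)=\sum_\theta\ell_g(\theta)u(\theta)$.

Choose $\zeta\in(0,1)$ with
$$\Omega:=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{G+3}<1+\min\Big\{\kappa,\frac1{10G}\Big\}.$$
Call $\theta$ *proper* if it consists of token types $(q_i,h_i)$, and $h_i=1$ exactly for the mover of the position $(q_i)$. Put $\chi(\theta)=1+\zeta$ for proper $\theta$, and $\chi(\theta)=1$ otherwise. The *working belief* is $\chi(\theta)u(\theta)/Z(u)$, where $Z(u)$ normalizes. Give type $(q,h)$ the mean $hB_0$, where $B_0=(2^{J+1}+\zeta)/\zeta$. Give $\circ$ and $\rho$ the mean zero.

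Suppose each $u^i/\Lambda$ were the indicator of the two token types of a vertex $q_i$. Under the working belief, the mover of $(q_i)$ would then have mean $1$, and the other working arms would have mean $-1$. By continuity, we can fix $\tau\in(0,0.01)$ with the following property.

> (W) If each $u^i/\Lambda$ is within $20\tau$ of that indicator in $\ell^1$, then these means are correct to within $0.01$, and the controller has a token type of $q_0$ with probability at least $0.99$.

Let $K$ be the largest number of token types of an arm. Put $\Lambda=100K/\tau$, $s=\tau/20$ and $E=\log\Lambda+2$. Choose $\varepsilon>0$ with $\varepsilon\le s/4$ and $\varepsilon(1+2KE)\le0.005$.

*Step 3: Working outcomes.* For a working arm write $y_k=\log u(k)$ for token types $k$, and $x=-\log u(\rho)$ if it is a register arm. Fix one token type $k_0$. The rare outcomes are as follows, with all unspecified weights equal to one.

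- Each arc from $q$ to $q'$ is an outcome. It has weight $2^s\Lambda$ for the token types of $q'$, weight $2^s/\Lambda$ for those of $q$, and weight $2^s$ for the other token types. Its weight for $\rho$ is $1/2$ if it goes from hub to up, and $2$ if it goes from hub to down.
- Each token type $k\ne k_0$ has a *correction*, with weight $2^{-s}$ for $k$.
- A *spoiler* has a large weight $W$ for $k_0$. This is the outcome that is split.

The null outcome serves as the correction for $k_0$. Indeed, let $S_k$ be the total weight of type $k$. The null changes $\log u(k)$ by $-\eta(S_k-S_\circ)/\ln2+O(\eta^2)$. Here $S_{k_0}-S_\circ=W+O(1)$, and the other differences do not depend on $W$.

Fix $W$ large. Then, for large $D$ and small $\eta$, the following hold in the central bandit and throughout a neighborhood of it.

- (P1) An arc changes each $y_k$ and $x$ by the amount its weights prescribe, with error below $\varepsilon$.
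- (P2) For each token type $k$ there is a constant $s_k\in(0,s]$ such that its correction changes $y_k$ by $-s_k$, and the other coordinates, including $x$, by zero. Each error is below $\varepsilon s_k$.
- (P3) Either half of the spoiler multiplies $u(k_0)$ by more than $2\Lambda$.

*Step 4: What the odds record.* Fix any bandit satisfying (P1)–(P3).

**CLAIM 1:** *Suppose (C1) and (C2) have held for a working arm after each of its plays. Then its arc outcomes form a walk from its initial vertex. If the walk ends at $q$, then for each $h$,*
$$\sum_{p\ne q}u(p,h)\le4\tau\Lambda\quad\text{and}\quad|u(q,h)-\Lambda|\le5\tau\Lambda .$$

PROOF: By (P3), no spoiler has occurred. Each $y_k$ has stayed in an interval of length $E$.

Consider a stretch of consecutive corrections. Let $t_k$ be $s_k$ times the number of corrections for $k$, and let $T=\sum_kt_k$. By (P2), $t_k\le E+\varepsilon T$. Summing gives $T\le2KE$. Hence no $y_k$ rises by more than $\varepsilon T\le1$ during the stretch.

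At the start, and just after an arc into $q$, we have $u(q,h)\ge(1-\tau)\Lambda$, by (C1) and (P1). By (C2), the other token odds with sign $h$ then total at most $2\tau\Lambda$. They total at most $4\tau\Lambda$ until the next arc, and the bound on $u(q,h)$ follows from (C2). If the next arc left from $p\ne q$, it would give $u(p,h)\le4\tau\,2^{s+\varepsilon}<1-\tau$, contrary to (C1). *Q.E.D.*

**CLAIM 2:** *Each register arm has gains $\alpha,\beta\in[0.99,1.01]$, determined by its outcome probabilities, with the following property. Let $X$ be the initial value of $x$, plus $\alpha$ for each move from hub to up, minus $\beta$ for each move from hub to down. Under the hypothesis of Claim 1, $|x-X|\le1$.*

PROOF: Divide the effect of the correction for $k$ by $s_k$. The effects on $y$ are the columns of a square matrix $-I+C$, and the effects on $x$ form a vector $c$. All entries of $C$ and $c$ are below $\varepsilon$ in absolute value. Put $v=(I-C^{\mathsf T})^{-1}c$, so that $\|v\|_\infty\le2\varepsilon$. Then $x+v\cdot y$ is *exactly* unchanged by every correction.

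Each arc changes $x+v\cdot y$ by a constant. This constant is within $\varepsilon(1+2KE)\le0.005$ of $1$ for the arc from hub to up, of $-1$ for the arc from hub to down, and of $0$ for the return arcs. Let $\alpha$ and $-\beta$ be the totals for the two round trips. Then $x-X$ consists of at most one return arc's constant and the total change in $v\cdot y$. Each is at most $0.005$ in absolute value. *Q.E.D.*

The ends of the walks define the *current position*. Under the hypothesis of Claim 1 for all working arms, together with (C3), property (W) applies to this position, since $33/\Lambda\le\tau$.

**CLAIM 3:** *Suppose a finite sequence of working plays is such that (C1)–(C5) hold after each play, and each play is by the current mover. If the controller reaches the halt vertex, then $n\in H$.*

PROOF: By Claim 1 and (C4), no position is faulty. So the controller traces a path of the program, and the numbers $X$ of Claim 2 are its registers. When the controller is at an edge labelled $\mathrm{test}_j$, conditions (C3) and (C5) give $2^{-6}<u^j(\rho)<2^5$. Thus $|X_j|\le7$. The path is a loose run, and Lemma A.1 applies. *Q.E.D.*

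**CLAIM 4:** *If $n\in H$, some finite sequence of outcomes, each from the current mover, takes the controller to the halt vertex while $\ell_g(u)\le-\tau/2$ for all $g$ throughout.*

PROOF: Take a tight run for the gains of Claim 2, and trace it as in Step 1. Let $e_k$ be the deviation of $y_k$ from its ideal value, which is $\log\Lambda$ at the current vertex and $0$ elsewhere. Initially $e_k=0$.

Suppose all the mover's deviations lie in $[0,3s]$. Let it produce $\lfloor e_k/s_k\rfloor$ corrections for each $k$, followed by the required arc. The errors in the corrections total at most $3K\varepsilon s\le s/4$ in each coordinate. So the deviations stay in $[-s,4s]$ and end the corrections in $[-s/4,5s/4]$. The arc returns them to $[0,3s]$.

Since $s=\tau/20$ and $K=\tau\Lambda/100$, conditions (C1) and (C2) hold with slack $\tau/2$. So does (C4), since no position is faulty. By Claim 2 and tightness, $u^j(\rho)\le16$ always, and $u^j(\rho)\ge1/16$ when the controller is at an edge labelled $\mathrm{test}_j$. This gives the slack in (C3) and (C5). *Q.E.D.*

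*Step 5: The other arms and the prior.* Add a guard arm for each $g$, a *rival* arm, a *safe* arm, and the arm $\star$. The safe arm has one type and one outcome, which pays zero. The central prior is generated as follows.

The working profile $\theta$ is drawn from the initial working belief. For the central bandit itself take $u^J(\rho)=1$; the rescaling in the theorem replaces this by $2^{-x_n}$.

Guard $g$ has types $(h_g,\sigma_g)$, with *sign* $h_g=\pm1$, *label* $\sigma_g\in\{-1,0,1\}$, and mean $h_gB_1$. Put $M=B_0+1$ and
$$\psi_g(\theta)=M+\frac{4M(3\Lambda)^{J+1}}{\tau}\cdot\frac{\ell_g(\theta)}{\chi(\theta)},\qquad B_1=\max_{g,\theta}|\psi_g(\theta)|/\zeta .$$
Given $\theta$, the signs are independent, with probabilities $(1+h_g\psi_g(\theta)/B_1)/2$. The labels are independent of each other, of $\theta$ and of the signs. Each label is $0$ with probability $1/(10G)$, and is otherwise equally likely to be $\pm1$. Let $\bar\sigma$ be the average label.

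The rival has types $d=\pm1$ with means $dB_2$, where $B_2=20G^2/\zeta$. Given all the preceding types, $d$ has probability $(1+\zeta d\bar\sigma)/2$.

Finally, let $N$ be the event that the controller's type is not a token type of the halt vertex, and put
$$\psi_\star=\frac{1+\bar\sigma}2\,dB_2-10G+3-10\cdot\mathbf 1_N .$$
Arm $\star$ has types $h=\pm1$ with means $hB_3$. Given all other types, $h$ has probability $(1+h\psi_\star/B_3)/2$. Take $B_3\ge\max|\psi_\star|/\zeta$ and $B_3\ge2\max\{B_0,B_1,B_2\}$.

This prior is proportional to a product measure times $G+3$ factors, each in $[1-\zeta,1+\zeta]$. It is therefore $\kappa$-independent.

The rival has one rare outcome, of weight one. Arm $\star$ has one rare outcome, of weight $100$ for its high type and $1$ for its low type. Put $\xi=10^{-4}/(25G^2)$. A guard has two rare outcomes, the *reports* $a=\pm1$. Report $a$ has weight $4$ if $\sigma_g=a$, weight $\xi/5$ if $\sigma_g=-a$, and weight $1$ if $\sigma_g=0$. In each of these arms, split one rare outcome to produce the means. Both halves of a split report count as reports.

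For an outcome $o$ of a guard and $\sigma=\pm1$, let $L_\sigma(o)=\max_hf_{(h,\sigma)}(o)/f_{(h,0)}(o)$. Choose $D$ large and then $\eta$ small, so that (P1)–(P3) and the following hold.

- (P4) $L_1(o)L_{-1}(o)$ is below $\xi$ for every report, and below $1-\eta$ for the null.
- (P5) Each rare outcome of $\star$ has likelihood ratio above $50$ in favor of the high type.
- (P6) The error term in Lemma 3.1 is below $0.05$ for all $\delta\le\bar\delta$.

For the null in (P4), note that $L_\sigma<(1-4\eta)/(1-2\eta)<1-2\eta$. Fix an integer $N_0$ with $(1-\eta)^{N_0}\le\xi$.

A guard is *marked* once it has produced a report or $N_0$ nulls. A history is *quiet* if only working arms and guards have been played and no guard is marked.

*Step 6: The open set.* For a bandit $b$ near the central one, define *reference* posteriors in $b_n$ by using the rescaled central prior and the outcome probabilities of $b$. Define reference means from these posteriors and the central means of the types. Choose an open neighborhood of the central bandit on which:

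- (P1)–(P6) and $\kappa$-independence hold, and the mean of each type is within $0.01$ of its central value;
- at every history, and for every $n$, actual posterior means are within $0.01$ of reference means;
- at quiet histories, replacing the guards' null probabilities by their central values changes reference means by less than $0.01$.

The second requirement can be met because priors with ratio close to one give posteriors with ratio close to one after any history, and after any rescaling. The third can be met because quiet histories contain fewer than $GN_0$ guard nulls.

Let $\mathcal U$ consist of the bandits in this neighborhood whose rewards are distinct within each arm. It is nonempty and open. From now on, means are reference means, computed with the replacement at quiet histories. By Lemma 3.1, an optimal strategy always plays an arm whose mean is within $0.1$ of the highest.

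*Step 7: Posterior means.*

**CLAIM 5:** *At a quiet history, $\theta$ is distributed according to the working belief. The rival and the safe arm have mean zero. Guard $g$ has mean at least $M$ if $\ell_g(u)\ge0$, and mean at most zero along the sequence of Claim 4. The mean of $\star$ is at most $3-10\Pr(N)$, and it equals $2-10\Pr(N)$ if no guard has been played.*

PROOF: The central null probability of a guard depends only on $|\sigma_g|$. So $\theta$ and the signs remain independent of the labels and $d$, and the labels remain independent and symmetric about zero. This gives the first two statements.

Guard $g$ has mean
$$\mathrm E\psi_g=M+\frac{4M(3\Lambda)^{J+1}}{\tau}\cdot\frac{\ell_g(u)}{Z(u)} .$$
Along the sequence of Claim 4, $\ell_g(u)\le-\tau/2$ and $Z(u)\le2(3\Lambda)^{J+1}$. The statements about guards follow.

Finally, $\mathrm E[(1+\bar\sigma)dB_2/2]=10G^2\,\mathrm E\bar\sigma^2=10\sum_g\mathrm E\sigma_g^2$. This is at most $10G$, and it equals $10G-1$ if no guard has been played. *Q.E.D.*

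**CLAIM 6:** *Consider any history at which some guard is marked and $\star$ has not been played. Then $m_\star\le\max\{m_{\mathrm{rival}},0\}-3$.*

PROOF: Let $\nu$ be the reference posterior on the types of the working arms and guards, given only their own outcomes. The likelihood of the rival's outcomes is proportional to $1+zd$ for some $|z|<1$. So, for any function $\varphi$ of the labels,
$$\mathrm E[\varphi d]=\mathrm E_\nu[\varphi\,(z+\zeta\bar\sigma)]/Y,\qquad Y=1+\zeta z\,\mathrm E_\nu\bar\sigma\ge1-\zeta .$$
Apply this with $\varphi=(1+\bar\sigma)/2\in[0,1]$, and with the constant function one. We obtain
$$\mathrm E[\varphi\,dB_2]=(\mathrm E_\nu\varphi)\,m_{\mathrm{rival}}+10G^2\operatorname{Var}_\nu(\bar\sigma)/Y.\tag{III.1}$$

Let $\mu$ be the product measure obtained in the same way as $\nu$, but omitting from the prior the factors $\chi$ and $1+h_g\psi_g/B_1$. Then $\nu\le(1-\zeta)\Omega\,\mu$. Since variance minimizes mean squared deviation, the last term of (III.1) is at most
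$$10G^2\,\Omega\operatorname{Var}_\mu(\bar\sigma)=10\,\Omega\sum_g\operatorname{Var}_\mu(\sigma_g).$$

Each variance in the sum is at most one. For any guard and $\sigma=\pm1$, Bayes' rule gives $\mu(\sigma_g=\sigma)\le5G\prod_oL_\sigma(o)$, where the product runs over the guard's observed outcomes. For a marked guard, (P4) therefore gives
$$\mu(\sigma_g=1)\,\mu(\sigma_g=-1)\le25G^2\xi=10^{-4}.$$
So one of these labels, say $-1$, has probability at most $0.01$. Hence $\operatorname{Var}_\mu(\sigma_g)\le\mathrm E_\mu(\sigma_g-\tfrac12)^2\le0.27$.

The last term of (III.1) is thus at most $10\big(1+\frac1{10G}\big)(G-0.7)\le10G-6$. The first term is at most $\max\{m_{\mathrm{rival}},0\}$. Since $\star$ has not been played, $m_\star=\mathrm E\psi_\star$, and the claim follows. *Q.E.D.*

*Step 8: The case $n\notin H$.* We show by induction that, at a quiet history, the principal plays either a guard or the mover, and plays the mover only when (C1)–(C5) hold.

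Suppose some condition fails. By Claim 5, its guard has mean at least $B_0+1$, while every arm other than a guard has mean at most $B_0$. So a guard is played.

Suppose all conditions hold. The odds change only at working plays. By the induction hypothesis, the conditions have therefore held after every working play, and each such play was by the mover. By Claim 3, the controller is not at the halt vertex. By (W) and Claim 5, the mover has mean at least $0.99$, and every other arm that is not a guard has mean at most zero. So the mover or a guard is played. This completes the induction.

It follows that play ceases to be quiet only when a guard becomes marked. From then on, Claim 6 shows that the rival or the safe arm always has a mean at least $3$ above that of $\star$. Hence $\star$ is never played, which proves (i).

*Step 9: The case $n\in H$.* Follow the sequence of Claim 4. Before its end, the mover has mean at least $0.99$ and every other arm has mean at most zero. So every optimal strategy plays the mover. The sequence therefore occurs with positive probability under every profile.

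At its end, $\Pr(N)\le0.01$ by (W). Thus $\star$ has mean at least $1.9$, while every other arm has mean at most $1.01$. So $\star$ is played, and at that moment its high type is more likely than its low type.

With positive probability this play yields a rare outcome. By (P5), the odds on the high type then exceed $50$. If $\star$ has its high type, the maximal inequality shows that, with probability at least $1/2$, the odds stay above $25$ forever under continued play. On that event the actual posterior mean of $\star$ always exceeds $0.9B_3$. No type of any other arm has mean above $B_3/2+0.01$. So $\star$ is played forever, which proves (ii). *Q.E.D.*

## REFERENCES

AGHION, P., P. BOLTON, C. HARRIS, AND B. JULLIEN (1991): "Optimal Learning by Experimentation," *Review of Economic Studies*, 58, 621–654.

ASARIN, E., AND A. BOUAJJANI (2001): "Perturbed Turing Machines and Hybrid Systems," *Proceedings of the 16th IEEE Symposium on Logic in Computer Science*.

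BANIHASHEM, K., M. HAJIAGHAYI, S. SHIN, AND A. SLIVKINS (2023): "Bandit Social Learning: Exploration under Myopic Behavior," arXiv:2302.07425.

BANKS, J. S., AND R. K. SUNDARAM (1992): "Denumerable-Armed Bandits," *Econometrica*, 60, 1071–1096.

BOURNEZ, O., D. S. GRAÇA, AND E. HAINRY (2013): "Computation with Perturbed Dynamical Systems," *Journal of Computer and System Sciences*, 79.

BREZZI, M., AND T. L. LAI (2000): "Incomplete Learning from Endogenous Data in Dynamic Allocation," *Econometrica*, 68, 1511–1516.

COTLER, J., AND S. REZCHIKOV (2024): "Computational Dynamical Systems," arXiv:2409.12179.

EASLEY, D., AND N. M. KIEFER (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

FUDENBERG, D., AND K. HE (2026): "Patient Learning in Endogenous Environments," arXiv:2611.37896.

GITTINS, J., AND D. JONES (1974): "A Dynamic Allocation Index for the Sequential Design of Experiments," in *Progress in Statistics*, ed. by J. Gani et al. Amsterdam: North-Holland, 241–266.

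GRAÇA, D. S., M. L. CAMPAGNOLO, AND J. BUESCU (2008): "Computability with Polynomial Differential Equations," *Advances in Applied Mathematics*, 40, 330–349.

HANNEKE, S., AND L. YANG (2023): "Bandit Learnability Can Be Undecidable," *Proceedings of the 36th Conference on Learning Theory*, 5813–5849.

HENZINGER, T. A., P. W. KOPKE, A. PURI, AND P. VARAIYA (1998): "What's Decidable about Hybrid Automata?" *Journal of Computer and System Sciences*, 57, 94–124.

HENZINGER, T. A., AND J.-F. RASKIN (2000): "Robust Undecidability of Timed and Hybrid Systems," in *Hybrid Systems: Computation and Control*, Lecture Notes in Computer Science 1790. Berlin: Springer.

MADANI, O., S. HANKS, AND A. CONDON (2003): "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence*, 147, 5–34.

MINSKY, M. (1967): *Computation: Finite and Infinite Machines*. Englewood Cliffs: Prentice-Hall.

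ROTHSCHILD, M. (1974): "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9, 185–202.

SLIVKINS, A., Y. XU, AND S. ZUO (2025): "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success/Failure," arXiv:2503.04010.

VAN DEN DRIES, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

WILKIE, A. J. (1996): "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," *Journal of the American Mathematical Society*, 9, 1051–1094.
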